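\documentclass[a4paper]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Eh}{\widehat{\mathrm{E}}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\PN}{\mathrm{PN}}
\newcommand{\PU}{\mathrm{PU}}
\newcommand{\NU}{\mathrm{NU}}
\newcommand{\PUNU}{\mathrm{PUNU}}
\newcommand{\PNPU}{\mathrm{PNPU}}
\newcommand{\PNNU}{\mathrm{PNNU}}
\newcommand{\ellt}{\widetilde{\ell}}
\newcommand{\ellR}{\ell_\mathrm{R}}
\newcommand{\ellTS}{\ell_\mathrm{TS}}
\newcommand{\ellzo}{\ell_{0\textrm{-}1}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generalization Error Bounds for Semi-Supervised Classification\\
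Based on Monotonicity of the Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization error bounds of Sakai, du Plessis, Niu, and Sugiyama for
classification from positive, negative, and unlabeled data are proved through
Rademacher complexity, and so rest on symmetrization and the contraction lemma.
In this paper, we prove them without either tool.
For a monotone loss, adding one data point can move the score of the worst-case
classifier at that point in only one direction.
When the sample size is Poisson, this fact alone reduces the expected uniform
deviation to the variance of a sum of vectors.
The only result we import is McDiarmid's inequality.
We recover all six bounds under the original assumptions, with constants that
are never larger and whose leading term in the radius of the model is halved.
\end{abstract}

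\section{Introduction}

Labels are usually far more expensive than the inputs they describe, so one
would like unlabeled inputs to contribute to training.
Classical methods achieve this by postulating a link between the input
distribution and the labels, such as cluster structure \citep{Chapelle2006}.

\emph{Classification from positive and unlabeled data} (PU classification)
needs no such link. Given the class prior, it uses unlabeled data to estimate
the risk without bias \citep{duPlessis2014,duPlessis2015,Niu2016}.
\citet{Sakai2017} mixed such estimators with the supervised one.
Their main result, Theorems~1 and~2 of that paper, bounds the generalization
error by a multiple of the mixed empirical risk plus a dimension-free term
that decays at the parametric rate in each of the three sample sizes.
Recently, \citet{Hirose2026} extended the estimators to multiclass problems.
Their excess risk bound uses covering numbers and infinitely many unlabeled
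points, and does not replace the original bounds.

The simplest earlier proof known to us is the \emph{Rademacher analysis}
\citep{Bartlett2002,Mohri2012}, which \citet{Sakai2017} invoke without
reproducing it.
After a concentration step, it introduces a ghost sample and random signs.
It then removes the loss function one sample point at a time by the
\emph{contraction lemma} \citep{Ledoux1991,Meir2003}.
Current expositions still treat Lipschitz losses through this lemma
\citep{Bandeira2026}.

In this paper, we use a property that the Rademacher analysis ignores: all
losses in these theorems, including the composite ones, are \emph{monotone}.
This lets us remove the loss in a single step, directly on the unsymmetrized
data. The resulting proof is short enough to give in full, and it also
improves the constants.

\section{Background}

In this section, we fix notation and recall the risk estimators of
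\citet{Sakai2017}.

\subsection{Notation}

Let $(x,y)\in\mathbb{R}^d\times\{+1,-1\}$ have density $p(x,y)$, with class
priors $\theta_\rP:=p(y=+1)$ and $\theta_\rN:=p(y=-1)$.
We observe three i.i.d.\ samples: $n_\rP$ \emph{positive} points from
$p(x\mid y=+1)$, $n_\rN$ \emph{negative} points from $p(x\mid y=-1)$, and
$n_\rU$ \emph{unlabeled} points from $p(x)$.
We write $\E_\rP,\E_\rN,\E_\rU$ for the three expectations and
$\Eh_\rP,\Eh_\rN,\Eh_\rU$ for the sample averages.
For a loss $\ell$, the risk of a decision function $g$ is
$R(g):=\E[\ell(yg(x))]$, and the \emph{composite loss} is
$\ellt(m):=\ell(m)-\ell(-m)$.

\subsection{PN, PU, and NU Classification}

Any two of the three samples give an empirical risk:
\begin{equation}
\label{eq:basic}
\begin{aligned}
\Rh_\PN(g)&:=\theta_\rP\Eh_\rP[\ell(g(x))]+\theta_\rN\Eh_\rN[\ell(-g(x))],\\
\Rh_\PU(g)&:=\theta_\rP\Eh_\rP[\ellt(g(x))]+\Eh_\rU[\ell(-g(x))],\\
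\Rh_\NU(g)&:=\theta_\rN\Eh_\rN[\ellt(-g(x))]+\Eh_\rU[\ell(g(x))].
\end{aligned}
\end{equation}
Each has expectation $R(g)$, because
$\E_\rU=\theta_\rP\E_\rP+\theta_\rN\E_\rN$.

\subsection{PUNU and PNU Classification}

For $\gamma\in[0,1]$, the semi-supervised estimators are the mixtures
\begin{equation}
\label{eq:mix}
\begin{aligned}
\Rh^\gamma_\PUNU&:=(1-\gamma)\Rh_\PU+\gamma\Rh_\NU,\\
\Rh^\gamma_\PNPU&:=(1-\gamma)\Rh_\PN+\gamma\Rh_\PU,\\
\Rh^\gamma_\PNNU&:=(1-\gamma)\Rh_\PN+\gamma\Rh_\NU.
\end{aligned}
\end{equation}
The last two together form \emph{PNU classification}.
In their bounds, \citet{Sakai2017} prefix the subscripts with N- or C-
according to which of the two losses below is used.
We name the loss instead.

\section{Theoretical Analyses}

In this section, we first state the bounds and then compare our argument with
the Rademacher analysis. Appendix~\ref{sec:proofs} contains the complete proofs.

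\subsection{Generalization Error Bounds}

Fix a feature map $\phi\colon\mathbb{R}^d\to\mathbb{R}^b$ with
$\|\phi(x)\|\le C_\phi$ for all $x$, and let
\[
\calG:=\{g(x)=\ip{w}{\phi(x)}\mid\|w\|\le C_w\},\qquad B:=C_wC_\phi.
\]
The generalization error is $I(g):=\E[\ellzo(yg(x))]$, where
$\ellzo(m):=(1-\sign(m))/2$. The sample sizes enter through
\[
\chi(c_\rP,c_\rN,c_\rU):=\frac{c_\rP\theta_\rP}{\sqrt{n_\rP}}
+\frac{c_\rN\theta_\rN}{\sqrt{n_\rN}}+\frac{c_\rU}{\sqrt{n_\rU}}.
\]

\paragraph{Non-Convex Methods:}
These use the \emph{ramp loss} $\ellR(m):=\frac12\max(0,\min(2,1-m))$, which
satisfies $\ellzo\le2\ellR$.

\begin{theorem}
\label{thm:ramp}
Take $\ell=\ellR$, $\gamma\in[0,1]$, and $\delta\in(0,1)$.
Each of the following holds, with probability at least $1-\delta$, uniformly
over $g\in\calG$:
\begin{align*}
I(g)&\le2\Rh^\gamma_\PUNU(g)+C\cdot\chi(2-2\gamma,2\gamma,|2\gamma-1|),\\
I(g)&\le2\Rh^\gamma_\PNPU(g)+C\cdot\chi(1+\gamma,1-\gamma,\gamma),\\
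I(g)&\le2\Rh^\gamma_\PNNU(g)+C\cdot\chi(1-\gamma,1+\gamma,\gamma),
\end{align*}
where $C=B+\min\{B,1\}+\sqrt{2\ln(3/\delta)}$.
\end{theorem}

Theorem~\ref{thm:ramp} implies Theorem~1 of \citet{Sakai2017}, which has
$2B+\sqrt{2\ln(3/\delta)}$ in place of $C$.

\paragraph{Convex Methods:}
These are evaluated with the \emph{truncated squared loss}\footnote{This is the
formula in Appendix~A.2 of \citet{Sakai2017}. Their main text writes it in terms
of $\ellzo$, which gives the same function when a zero margin counts as an error.}
\[
\ellTS(m):=\begin{cases}1/4&m\le0,\\(1-m)^2/4&0<m\le1,\\0&m>1,\end{cases}
\]
which satisfies $\ellzo\le4\ellTS$.

\begin{theorem}
\label{thm:squared}
Take $\ell=\ellTS$, $\gamma\in[0,1]$, and $\delta\in(0,1)$.
Each of the following holds, with probability at least $1-\delta$, uniformly
over $g\in\calG$:
\begin{align*}
I(g)&\le4\Rh^\gamma_\PUNU(g)+C'\cdot\chi(1-\gamma,\gamma,1),\\
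I(g)&\le4\Rh^\gamma_\PNPU(g)+C'\cdot\chi(1,1-\gamma,\gamma),\\
I(g)&\le4\Rh^\gamma_\PNNU(g)+C'\cdot\chi(1-\gamma,1,\gamma),
\end{align*}
where $C'=2B+\min\{2B,1\}+\sqrt{2\ln(4/\delta)}$.
\end{theorem}

Theorem~\ref{thm:squared} implies Theorem~2 of \citet{Sakai2017}, which has
$4B+\sqrt{2\ln(4/\delta)}$ in place of $C'$.

\subsection{Rademacher vs.\ Poisson Analysis}

Both analyses use a union bound and McDiarmid's inequality to reach the same
problem, which holds all of the difficulty: bound the expected uniform deviation
of an average of $f(g(x))$, where $f$ is nonlinear and $L$-Lipschitz.
Both finish by computing the second moment of a sum of vectors.
They differ in how they remove $f$.

The Rademacher analysis needs two theorems for this, symmetrization and
contraction, and the second is proved by induction over the sample.
We use three one-line facts instead:
\begin{enumerate}
\item Adding a nondecreasing function of $g(x)$ to an objective cannot decrease
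the value of $g(x)$ at its maximizer, if ties are broken consistently.
\item A Poisson variable $K$ with mean $n$ satisfies $k\Pr(K=k)=n\Pr(K=k-1)$.
\item It also satisfies $\E|K-n|\le\sqrt n$.
\end{enumerate}
There is no ghost sample, no random sign, and no induction.
The factor of two from symmetrization disappears as well, and the remaining
leading coefficient is optimal for the deviation bound (see the remark at the
end of Appendix~\ref{sec:proofs}).
The contraction lemma is more general in that it allows non-monotone $f$, but
neither theorem needs this.

The individual devices are classical.
The first fact is the basic argument of monotone comparative statics
\citep{Topkis1978}, and a comparison of two maximizers also occurs in the
inductive step of the contraction lemma.
Deleting one point to gain independence is standard in stability analysis
\citep{Bousquet2002}.
Poisson sample sizes go back to \citet{Kac1949}, and our use of the second fact
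is an elementary case of the formula of \citet{Mecke1967}.
The final union bounds follow \citet{Sakai2017}.
Our contribution is to combine these devices into a replacement for
symmetrization and contraction, which we have not seen elsewhere.

\section{Conclusions}

In this paper, we gave a direct proof of the generalization error bounds for
PUNU and PNU classification.
Monotonicity of the loss and a Poisson sample size took the place of the
Rademacher analysis and reduced the constants.
The deviation bound behind the proof concerns a single i.i.d.\ sample, so it also
applies to other risk estimators for linear-in-parameter models that are built
from bounded monotone Lipschitz losses.

\appendix

\section{Proofs of Theorems}
\label{sec:proofs}

In this section, we prove both theorems. The one outside result is the
inequality of \citet{McDiarmid1989}: if a measurable function $\Phi$ of $n$
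independent variables changes by at most $c$ when any one variable is changed,
then $\Phi\le\E\Phi+c\sqrt{n\ln(1/\delta)/2}$ with probability at least
$1-\delta$.

\subsection{Proof of Theorem~\ref{thm:ramp}}

We begin with a deviation bound for one sample.

\begin{lemma}
\label{lem:dev}
Let $f\colon\mathbb{R}\to[-1,1]$ be monotone and $L$-Lipschitz, and let
$x_1,\dots,x_n$ be i.i.d.\ copies of a random input $x$.
For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Phi:=\sup_{g\in\calG}\Big(\frac1n\sum_{i=1}^nf(g(x_i))-\E f(g(x))\Big)
\le\frac{LB+\min\{LB,1\}+\sqrt{2\ln(1/\delta)}}{\sqrt n}.
\]
\end{lemma}

\noindent\emph{Proof.}
Put $M:=\min\{LB,1\}$. By McDiarmid's inequality with $c=2/n$, it suffices to
show that $n\E\Phi\le(LB+M)\sqrt n$.

Extend the sample to an infinite i.i.d.\ sequence, and put $z_i:=\phi(x_i)$ and
$z:=\phi(x)$.
We may assume that $f$ is nondecreasing (otherwise use $f(-t)$ and $-\phi$), and
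that $|f|\le M$ on $[-B,B]$ (subtract $f(0)$ if $LB<1$).
By continuity in $w$ and bounded convergence, we may also restrict $w$ to a fixed
finite list of vectors of norm at most $C_w$.
For $k\ge0$, let $w_k$ be the first vector in the list that maximizes
\[
D_k(w):=\sum_{i=1}^kf(\ip{w}{z_i})-n\E f(\ip wz).
\]
The last coefficient is $n$ for every $k$. Thus $n\Phi=\max_wD_n(w)$, and $w_k$
is a symmetric function of $z_1,\dots,z_k$.

\paragraph{Adding One Point:}
For $k\ge1$, we have
\begin{equation}
\label{eq:mono}
\ip{w_k}{z_k}\ge\ip{w_{k-1}}{z_k}.
\end{equation}
Otherwise, since $f$ is nondecreasing,
\[
0\le D_k(w_k)-D_k(w_{k-1})\le D_{k-1}(w_k)-D_{k-1}(w_{k-1})\le0.
\]
Both vectors then maximize both objectives, and the tie-breaking rule gives
$w_k=w_{k-1}$, a contradiction.

Since $f$ is $L$-Lipschitz, $h(t):=Lt-f(t)$ is nondecreasing.
Define $H(w):=\E h(\ip wz)$.
Symmetry, Eq.~\eqref{eq:mono}, and the independence of $w_{k-1}$ and $z_k$ give,
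in this order,
\begin{equation}
\label{eq:loo}
\E\sum_{i=1}^kh(\ip{w_k}{z_i})=k\E h(\ip{w_k}{z_k})
\ge k\E h(\ip{w_{k-1}}{z_k})=k\E H(w_{k-1}).
\end{equation}

\paragraph{Poisson Sample Size:}
Let $K$ be Poisson with mean $n$, independent of the data.
Multiply Eq.~\eqref{eq:loo} by $\Pr(K=k)$ and sum over $k\ge1$; the sums converge
absolutely because $h$ is bounded on $[-B,B]$.
As $k\Pr(K=k)=n\Pr(K=k-1)$, we get
\[
\E\sum_{i=1}^Kh(\ip{w_K}{z_i})\ge n\E H(w_K).
\]
Write $S:=\sum_{i=1}^Kz_i$ and $\mu:=\E z$.
Substituting $h(t)=Lt-f(t)$ and rearranging gives the first inequality in
\[
\E D_K(w_K)\le L\E\ip{w_K}{S-n\mu}
\le LC_w\sqrt{\E\|S-n\mu\|^2}\le LB\sqrt n.
\]
The second is Cauchy--Schwarz. The third holds because $\E S=n\mu$ and
\[
\E\|S\|^2=\E[K]\,\E\|z\|^2+\E[K(K-1)]\,\|\mu\|^2\le nC_\phi^2+\|n\mu\|^2.
\]

\paragraph{Original Sample Size:}
The objectives $D_n$ and $D_K$ differ by $|K-n|$ terms, each of absolute value at
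most $M$. Since $K$ has variance $n$,
\[
n\E\Phi\le\E D_K(w_K)+M\E|K-n|\le(LB+M)\sqrt n.\tag*{$\square$}
\]

We now prove the theorem.
The function $\rho(m):=\max(-1,\min(1,m))$ is odd, monotone, and $1$-Lipschitz,
and for the ramp loss we have $2\ell=1-\rho$ and $\ellt=-\rho$.
Let $\Delta_\rP:=\Eh_\rP[\rho(g(x))]-\E_\rP[\rho(g(x))]$, and define $\Delta_\rN$
and $\Delta_\rU$ in the same way.
By unbiasedness, Eqs.~\eqref{eq:basic} and~\eqref{eq:mix} give, for every $g$,
\begin{align*}
2(R-\Rh^\gamma_\PUNU)
&=(2-2\gamma)\theta_\rP\Delta_\rP-2\gamma\theta_\rN\Delta_\rN
+(2\gamma-1)\Delta_\rU,\\
2(R-\Rh^\gamma_\PNPU)
&=(1+\gamma)\theta_\rP\Delta_\rP-(1-\gamma)\theta_\rN\Delta_\rN
-\gamma\Delta_\rU,\\
2(R-\Rh^\gamma_\PNNU)
&=(1-\gamma)\theta_\rP\Delta_\rP-(1+\gamma)\theta_\rN\Delta_\rN
+\gamma\Delta_\rU.
\end{align*}
In any one line, apply Lemma~\ref{lem:dev} to each of the three terms, with
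$L=1$, failure probability $\delta/3$, and $f=\pm\rho$ according to the sign of
the coefficient. The union bound and $I\le2R$ give the corresponding inequality.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:squared}}

For $\ell=\ellTS$, the function $4\ell$ is nonincreasing and $2$-Lipschitz, with
values in $[0,1]$.
Hence $4\ellt(m)=4\ell(m)-4\ell(-m)$ is nonincreasing, with values in $[-1,1]$.
It is also $2$-Lipschitz, since one of its two terms is constant on each
half-line.
Lemma~\ref{lem:dev} therefore applies with $L=2$ to $f(m)=-4\ell(\pm m)$ and to
$f(m)=-4\ellt(\pm m)$.

For each mixture $\Rh^\gamma$ in Eq.~\eqref{eq:mix}, the difference
$4(R-\Rh^\gamma)$ is a nonnegative combination of four deviations of this kind,
two from each of its components.
Apply the lemma to each with failure probability $\delta/4$.
By Eq.~\eqref{eq:basic}, a PN, PU, or NU component contributes at most its
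mixture weight times
\[
C'\cdot\chi(1,1,0),\qquad C'\cdot\chi(1,0,1),\qquad\text{or}\qquad
C'\cdot\chi(0,1,1),
\]
respectively. The union bound, linearity of $\chi$, and $I\le4R$ give the three
inequalities. \hfill$\square$

\paragraph{Remark:}
The coefficient $1$ of the leading term $LB$ in Lemma~\ref{lem:dev} cannot be
lowered.
Take $f=\rho$ and $n\ge B^2$, and let $\phi(x)$ be uniform on
$\{\pm C_\phi e_1,\dots,\pm C_\phi e_b\}$, so that $\E\rho(g(x))=0$ for all
$g\in\calG$.
As $b\to\infty$, the vectors $z_1,\dots,z_n$ are pairwise orthogonal with
probability tending to one.
On that event, $w=C_w\sum_{i=1}^nz_i/(C_\phi\sqrt n)$ has norm $C_w$ and shows
that $\Phi\ge B/\sqrt n$.
Letting $B\to\infty$ with $\delta$ fixed proves the claim.

\end{document}
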